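# Coordinatewise Gaussianization at No First-Order Cost: Exact Risk Constants in Ultra-High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinatewise Gaussianization is used in the hope that data with unknown margins can be analyzed as accurately as normal data. In high dimensions this has been checked one method at a time, and mostly up to constant factors. We prove it with the exact constant for estimating a well-conditioned Gaussian copula correlation matrix, under the Frobenius loss or Stein's loss. If $\log p=o(n)$, the normal scores of $n+o(n)$ observations attain $1+o(1)$ times the minimax risk of $n$ Gaussian observations with unknown variances. This holds over every star-shaped class of correlation or partial correlation matrices, whether or not the Gaussian risk is known. If $\log p=o(n^{1/4})$, the entire risk function of any Gaussian estimator can be matched, with no structural assumption. We also show that some restriction on the loss is necessary: there are decision problems in polynomial dimension for which normal scores need at least of order $n\log\log n$ observations.

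**Keywords:** Gaussian copula; Gaussianization; Minimax risk; Normal scores; Rank likelihood; Semiparametric efficiency.

## 1. Introduction

Let $X=(X_1,\dots,X_p)$ have continuous margins $F_1,\dots,F_p$. The Gaussian copula model assumes that
$$\big(\Phi^{-1}\circ F_1(X_1),\dots,\Phi^{-1}\circ F_p(X_p)\big)\sim N(0,\Sigma)\tag{1}$$
for a correlation matrix $\Sigma$. Since the margins are unknown, the analyst works with the normal scores $\Phi^{-1}\{R_{ij}/(n+1)\}$, where $R_{ij}$ is the rank of observation $i$ on variable $j$. The scores carry exactly the information in the ranks. We ask how much accuracy is lost relative to having normal data in the first place.

For fixed $p$, nothing is lost to first order. Klaassen and Wellner (1997) showed that normal margins with unknown variances are least favorable in the bivariate model. Hoff, Niu, and Wellner (2014) and Segers, van den Akker, and Werker (2014) treated smoothly parametrized correlation matrices. These results rest on local asymptotics in a fixed dimension.

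For growing $p$, most of the theory concerns rates. Estimators based on Kendall's tau and Spearman's rho attain the Gaussian rates in several problems (Liu et al. 2012; Xue and Zou 2012; Mitra and Zhang 2014). Mai, He, and Zou (2022) proved that the normal scores are uniformly consistent when $\log p=o(n/\log n)$, and argued that the transformation has little effect on whatever analysis follows. Zhao (2026) sharpened this by showing that the normal score correlation matrix is entrywise within $O_P\{(\log p+\log\log n)/n\}$ of the latent sample correlation matrix. For $p=O(n)$, Karamikabir and Arashi (2026) obtained an operator norm comparison and deduced the first-order optimality of a shrinkage rule among rotation-equivariant ones.

Each of these comparisons helps only those methods that are stable in a particular norm. For a general parameter set, the optimal Gaussian method is not known, let alone known to be stable. We therefore compare the two statistical models directly, and obtain the following results.

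- When $\log p=o(n)$, normal margins are least favorable, including the constant, over a broad family of parameter sets. The family contains all convex sets and the usual sparse, banded, factor and graphical models. Consistent estimation need not be possible.
- When $\log p=o(n^{1/4})$, every Gaussian estimator has a counterpart based on normal scores whose risk is asymptotically no larger, at all $\Sigma$ simultaneously.
- Both results come from an inequality that bounds the information discarded by ranking, under an arbitrary prior, by a small multiple of a Bayes risk.
- For arbitrary losses the conclusion is false, even if the sample size is multiplied by any constant.

Section 2 states the comparison theorems, and Section 3 marks their limits. Section 4 gives applications and Section 5 a discussion. Complete proofs are in the Appendix.

## 2. Exact Comparison With the Gaussian Model

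### 2.1. Setting

Fix $K>1$, and let $\mathcal C=\mathcal C_K$ be the set of $p\times p$ correlation matrices with eigenvalues in $[1/K,K]$. Let $Z$ be the $n\times p$ matrix whose rows are the latent vectors (1), with $n\ge3$. A *rank estimator* is a function of the ranks, or equivalently of the normal scores. Its risk $R(\widetilde\Sigma,\Sigma)$ does not depend on the margins.

Throughout, $L$ is either of the losses
$$L(\Sigma,a)=\|a-\Sigma\|_F^2,\qquad L(\Sigma,a)=\operatorname{tr}(a^{-1}\Sigma)-\log\det(a^{-1}\Sigma)-p .$$
The second is Stein's loss, defined for positive definite $a$.

The benchmark is the Gaussian model with unknown variances, in which one observes $ZD$ for an unknown positive diagonal matrix $D$. An estimator in this model has risk
$$R^\circ(\widehat\Sigma,\Sigma)=\sup_D E\,L\{\Sigma,\widehat\Sigma(ZD)\}.$$
A statistic is *scale invariant* if it takes the same value at $Z$ and at every $ZD$. Any function of the sample correlation matrix is an example, and for such estimators $R^\circ$ is the ordinary risk.

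For $\mathcal S\subset\mathcal C$, let $M^\circ(n)=\inf_{\widehat\Sigma}\sup_{\Sigma\in\mathcal S}R^\circ(\widehat\Sigma,\Sigma)$. Let $M(n)$ be the minimax risk when $\Sigma\in\mathcal S$ and the continuous margins are arbitrary. Clearly $M^\circ(n)\le M(n)$.

### 2.2. Minimax Risks

We call $\mathcal S$ *shrinkable*, with constant $\Lambda\ge1$, if for each $t\in(0,1]$ there is a map $\psi_t:\mathcal S\to\mathcal S$ such that, for all $\Sigma,\Sigma'\in\mathcal S$,
$$\Lambda^{-1}t\,\|\Sigma-\Sigma'\|_F\le\|\psi_t(\Sigma)-\psi_t(\Sigma')\|_F\le\Lambda t\,\|\Sigma-\Sigma'\|_F .$$
A set that is star-shaped about $\Sigma_*$ is shrinkable with $\Lambda=1$, by taking $\psi_t(\Sigma)=(1-t)\Sigma_*+t\Sigma$. From now on $c$ and $C$ are positive constants, not always the same, that depend only on $K$ and, where it appears, $\Lambda$.

**Theorem 1.** *Let $\mathcal S\subset\mathcal C$ be shrinkable and let $0<\epsilon<1$. If $n\ge C\epsilon^{-7}(\log p+\log^4n)$ and $N\ge(1+\epsilon)n$, then*
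$$M^\circ(N)\le M(N)\le(1+\epsilon)\,M^\circ(n).$$
*The upper bound is attained by a rank estimator.*

*Sketch of proof.* By the minimax theorem, it is enough to compare Bayes risks. Given the ranks, the value of the Gaussian Bayes estimator is unknown, but it has a computable conditional distribution. We reweight this distribution using a small held-out sample. The resulting excess risk is controlled by the information that ranking discards, divided by the size of that sample. Theorem 3 below makes this quantity a small fraction of the risk of a crude initial estimator. Shrinkability supplies an initial estimator with risk $O\{M^\circ(n)\}$. □

The next corollary is the asymptotic form, together with a comparison at equal sample sizes.

**Corollary 1.** *Let $p$ and $\mathcal S$ vary with $n$, where $K$ and $\Lambda$ are fixed, $\mathcal S$ has at least two points, and $\log p=o(n)$. Then $M(N)\le\{1+o(1)\}M^\circ(n)$ for some $N=n+o(n)$. Moreover, $M(n')/M^\circ(n')\to1$ uniformly over all but $o(n)$ of the integers $n'\in[n,2n]$.*

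**Remark 1.** The benchmark must have unknown variances. Already for $p=2$, knowing the variances lowers the information bound for the correlation $\rho$ from $(1-\rho^2)^2$ to $(1-\rho^2)^2/(1+\rho^2)$, and ranks cannot attain the latter. The benchmark does know that the means are zero.

### 2.3. Individual Estimators

In a smaller, but still exponential, range of dimensions, no parameter set needs to be specified.

**Theorem 2.** *Let $0<\epsilon<1$ and $s\ge\log p+\log^4n$. Suppose that $n\ge C\epsilon^{-7}s^4$ and $N\ge(1+\epsilon)n$. For every estimator $\widehat\Sigma$ based on $n$ Gaussian observations, there is a rank estimator $\widetilde\Sigma$ based on $N$ observations such that*
$$R(\widetilde\Sigma,\Sigma)\le(1+\epsilon)\,R^\circ(\widehat\Sigma,\Sigma)+e^{-s}\qquad\text{for all }\Sigma\in\mathcal C .$$

If $\log p=o(n^{1/4})$, we can let $\epsilon\to0$ while making the remainder smaller than any fixed power of $1/(np)$. No continuity is required of $\widehat\Sigma$. It may select a model, or operate just above a sample size at which its risk drops abruptly.

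### 2.4. The Information Discarded by Ranking

The main ingredient is the following inequality, in which $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information.

**Theorem 3.** *Draw $\Sigma$ from a finitely supported prior on $\mathcal C$. Given $\Sigma$, let $Z^1,\dots,Z^t$ be independent latent samples of size $k$, called blocks. Let $\mathcal F$ be the list of their within-block ranks. Let $v$ be the Bayes risk under the Frobenius loss given the ranks of $t-1$ blocks. Let $A$ be a scale invariant function of the matrix formed by stacking $Z^1,\dots,Z^B$, where $B\le t$. If $s\ge2\log p+\log^4k$ and $k\ge\max(8,2s)$, then*
$$I(\Sigma;A\mid\mathcal F)\le CB\big(\sqrt{ks}\;v+e^{-s}\big).$$

**Remark 2.** A block that is not observed at all can carry information of order $kv$. Theorem 3 says that its ranks leave only a fraction $\sqrt{s/k}$ of this amount. The bound scales with $v$, not with $p$, which is why it adapts to any structure in the prior.

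## 3. Limits of Applicability

One might expect that a few more observations would let normal scores reproduce every Gaussian procedure under every loss. This is not so, even when $p$ is polynomial in $n$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Put $N=\lfloor cn\log\log n\rfloor$ and $p=2N^{10}$. For large $n$ there are a finite subset of $\mathcal C_2$ and a decision problem with $0$–$1$ loss on it such that, as $n\to\infty$:*

1. *a scale invariant rule based on $n$ Gaussian observations has maximal error probability tending to $0$;*
2. *the minimax error probability over all randomized rules based on the ranks of $N$ observations tends to $1$.*

The problem is to represent the variables by unit vectors so that correlated variables are aligned. Ranking attenuates weak correlations by a relative amount of order $\log\log N/N$. When the correlated pairs cannot be located, the attenuation cannot be undone. The argument is a version of Witsenhausen's (1975) maximal correlation bound.

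A claim that Gaussianization is harmless should therefore name the loss. Theorems 1 and 2 justify the claim for two standard measures of estimation error, and Theorem 4 rules out a version covering all losses.

## 4. Applications

### 4.1. Structured Correlation Matrices

The banded matrices in $\mathcal C$ form a set that is star-shaped about the identity. So do the Toeplitz matrices, the matrices whose off-diagonal rows lie in an $\ell_q$ ball, the matrices that are diagonal plus low rank, and $\mathcal C$ itself. Theorem 1 covers all of these sets when $\log p=o(n)$, with no condition on the bandwidth, sparsity or rank.

### 4.2. Graphical Models

Let $\iota(\Sigma)$ be $\Sigma^{-1}$ rescaled to have unit diagonal. Its off-diagonal entries are the negatives of the partial correlations. The map $\iota$ is its own inverse and sends $\mathcal C_K$ into $\mathcal C_{K^2}$. It is Lipschitz on $\mathcal C_K$ in the Frobenius norm, with a constant depending only on $K$, because inversion and diagonal rescaling are.

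Consequently $\iota(\mathcal T)$ is shrinkable whenever $\mathcal T\subset\mathcal C_K$ is star-shaped. We may take $\mathcal T$ to be the matrices whose support is contained in some graph from an arbitrary given family. The semiparametric graphical model over that family then has the Gaussian minimax risk in the sense of Corollary 1. No irrepresentable condition, degree bound or minimum signal strength is involved.

### 4.3. The Rank Likelihood

Hoff (2007) proposed Bayesian inference for $\Sigma$ conditional on the ranks. Applying Theorem 2 and integrating over the prior gives the following guarantee.

**Corollary 2.** *Under the conditions of Theorem 2, for every prior on $\mathcal C$, the rank likelihood posterior mean from $N$ observations has Bayes risk at most $(1+\epsilon)b+e^{-s}$. Here $b$ is the smallest Bayes risk of a scale invariant estimator based on $n$ Gaussian observations.*

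## 5. Discussion

The classical statement that normal margins are least favorable remains true, with the exact constant, when the dimension is exponentially large. The proof never evaluates either minimax risk, so any future evaluation in the Gaussian model carries over.

The results concern the information in the normal scores. Our estimators come from Bayes rules and the minimax theorem. We do not claim that they can be computed in polynomial time, or that substituting normal scores into a given Gaussian formula always suffices. We also do not know whether the exponent $1/4$ in Theorem 2 is needed, or whether exact constants transfer under the operator norm loss.

## Appendix A. Preliminaries

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms of a vector, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. The $j$th column of a data matrix $Z$ is $Z_j$, and $\Theta=\Sigma^{-1}$. The integral of $f$ under $\mu$ is $\mu f$. All priors are finitely supported. We use the Donsker–Varadhan inequality $\rho f\le\mathrm{KL}(\rho\|\nu)+\log\nu e^f$.

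**The losses.** Both have the form $\varphi(\Sigma)-\varphi(a)-\langle\nabla\varphi(a),\Sigma-a\rangle$, with $\varphi=\|\cdot\|_F^2$ or $\varphi=-\log\det$. Hence the Bayes estimator is the posterior mean, which lies in the convex set $\mathcal C$. For $\Sigma,a\in\mathcal C$ and $G_a=\nabla\varphi(a)-\nabla\varphi(\Sigma)$,
$$L(\Sigma,a)\asymp\|a-\Sigma\|_F^2\asymp\|G_a\|_F^2,\qquad\|G_a\|\le C.\tag{2}$$

**Bayes risks.** For a prior $\pi$, let $r(N)$ be the Bayes risk given the ranks of $N$ observations. Let $r^\circ(n)$ be the Bayes risk given the normalized columns $Z_j/|Z_j|$ of $n$ observations. For every $\widehat\Sigma$,
$$r^\circ(n)\le\int R^\circ(\widehat\Sigma,\Sigma)\,d\pi .\tag{3}$$
This is the Hunt–Stein argument. Give the diagonal of $\log D$ the uniform prior on $[-h,h]^p$. As $h\to\infty$, the column norms of $ZD$ become independent, in total variation, of $\Sigma$ and the normalized columns. Since $L$ is bounded on $\mathcal C\times\mathcal C$, the Bayes risk given $ZD$ tends to $r^\circ(n)$.

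**Minimax principle.** Suppose that $f:\mathcal S\to[0,\infty]$ satisfies $r(N)\le\int f\,d\pi$ for every prior on $\mathcal S$. Then some rank estimator has risk at most $f$ throughout $\mathcal S$.

Indeed, the ranks take finitely many values. The randomized $\mathcal C$-valued rank estimators thus form a compact convex set, on which each risk is continuous and affine. The minimax theorem gives the claim on every finite subset of $\{f<\infty\}$, and compactness gives it on $\mathcal S$. Randomization is removed by averaging $a$ for the Frobenius loss, and $a^{-1}$ for Stein's loss.

**Order statistics.** Let $\kappa_k$ be the sum of the variances of the order statistics of $k$ standard normal variables. Then $\kappa_k\asymp\log\log k$ for $k\ge3$. This follows from Bobkov and Ledoux (2019, Corollary 6.14), who show that the expected squared Wasserstein distance $W_2^2$ from the empirical measure to $N(0,1)$ has order $\log\log k/k$. The same quantity for two independent empirical measures equals $2\kappa_k/k$, and it is between one and four times the former.

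Sorting is 1-Lipschitz. Hence, by Gaussian concentration, any two $N(0,I_k)$ vectors $Y,Y'$ that have the same ranks satisfy
$$E|Y-Y'|^4\le C(1+\kappa_k)^2\le C\log^2k.\tag{4}$$

## Appendix B. Proof of Theorem 3

Given its ranks, a Gaussian block is conditioned on a product of cones, one for each column. Lemma 1 reduces divergences between such laws to single columns. The inequality and its transport proof are due to Ascolani, Lavenant, and Zanella (2024); we give the case that we need.

**Lemma 1.** *Let $\mu$ and $\nu$ be nondegenerate Gaussian laws conditioned on a product $\mathcal K=\prod_j\mathcal K_j$ of open convex sets. Suppose that $\nu\propto e^{-V}$ on $\mathcal K$, where the Hessian of $V$ has eigenvalues in $[\lambda_-,\lambda_+]$. Let $\mu_j,\nu_j$ be the conditional laws of the $j$th factor given the others. Then*
$$\mathrm{KL}(\mu\|\nu)\le\frac{\lambda_+}{\lambda_-}\sum_j\int\mathrm{KL}(\mu_j\|\nu_j)\,d\mu .$$

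*Proof.* Let $T$ be the increasing triangular (Knothe) map from $\mu$ to $\nu$. Each $\partial_iT_i$ is a ratio of one-dimensional conditional densities of log-concave laws. It is therefore positive, continuous in the $i$th variable, and has an integrable logarithm.

Put $\theta=\lambda_-/\lambda_+$ and $w=T-\mathrm{id}$. Let $T^{(j)}$ add $\theta w$ to the $j$th factor and leave the other factors fixed. This map is increasing and triangular, and it sends $\mathcal K$ into $\mathcal K$. For $S=T$ or $S=T^{(j)}$, changing variables one coordinate at a time gives
$$\mathrm{KL}(S_\#\mu\|\nu)-\mathrm{KL}(\mu\|\nu)=\mu\Big(V\circ S-V-\sum_i\log\partial_iS_i\Big).$$
The Hessian bounds give
$$\sum_j(V\circ T^{(j)}-V)\le\theta\langle\nabla V,w\rangle+\tfrac12\lambda_+\theta^2|w|^2\le\theta\,(V\circ T-V).$$
Also $\log(1-\theta+\theta\,\partial_iT_i)\ge\theta\log\partial_iT_i$. Since $T_\#\mu=\nu$, we obtain
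$$\sum_j\big\{\mathrm{KL}(T^{(j)}_\#\mu\|\nu)-\mathrm{KL}(\mu\|\nu)\big\}\le-\theta\,\mathrm{KL}(\mu\|\nu).$$
The map $T^{(j)}$ preserves the law of the other factors. By the chain rule, the $j$th term on the left is therefore at least $-\int\mathrm{KL}(\mu_j\|\nu_j)\,d\mu$. □

The next lemma shows that an ordered Gaussian vector barely responds to a perturbation whose coefficients oscillate along the order.

**Lemma 2.** *Let $\mu\propto e^{-V}$ and $\nu\propto e^{-V-W}$ on $\{y_1<\dots<y_k\}$. Suppose that $V$ and $V+W$ are quadratic, with Hessians $\theta I$ and $(\theta+\alpha)I$, where $\theta,\theta+\alpha\in[1/K_1,K_1]$. Fix $x$ in the cone and any decomposition $\nabla W(x)=g+h$. Let $d=\int|y-x|\,d\mu(y)$, and let $\Gamma$ be the largest absolute value of a sum of at most $2\sqrt k$ consecutive entries of $g$. Then, for a constant $C_1$ depending only on $K_1$,*
$$\mathrm{KL}(\mu\|\nu)\le C_1\big\{\Gamma^2(1+|x|_\infty+d)^2+|h|^2+\alpha^2(1+d^2)\big\}.$$

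*Proof.* Put $\delta=y-x$ and $\xi=|\delta|-d$. Up to an additive constant, $W(y)=W_1+W_2+W_3$, where
$$W_1=\langle g,\delta\rangle,\qquad W_2=\langle h,\delta\rangle+\alpha d\,\xi,\qquad W_3=\alpha\xi^2/2 .$$
We must bound $\mathrm{KL}(\mu\|\nu)=\log\mu e^{-(W-\mu W)}$. Since $\mu$ is strongly log-concave, every 1-Lipschitz $f$ satisfies $\mu e^{u(f-\mu f)}\le e^{u^2/(2\theta)}$ for all real $u$ (Ledoux 2001). This applies to $\xi$. It also shows that $W_2-\mu W_2$ is sub-Gaussian with scale $C_1(|h|+|\alpha|d)$.

For $W_1$, let $q=\lfloor\sqrt k\rfloor$ and split $\{1,\dots,k\}$ into intervals with lengths between $q$ and $2q$. Replace $\delta$ by its mean on each interval. The inner product of $g$ with this piecewise constant vector is at most $\Gamma|\delta|_1/q\le2\Gamma|\delta|$ in absolute value. Summation by parts within each interval bounds the rest by $2\Gamma\sum_i|\delta_{i+1}-\delta_i|$. Because $x$ and $y$ are both increasing,
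$$\sum_i|\delta_{i+1}-\delta_i|\le2|x|_\infty+2|y|_\infty\le4|x|_\infty+2|\delta| .$$
Thus $|W_1|\le8\Gamma(|x|_\infty+d+|\xi|)$, and $W_1-\mu W_1$ is sub-Gaussian with scale $C_1\Gamma(1+|x|_\infty+d)$.

For $W_3$, the sub-Gaussian bound on $\xi$ gives $\mu e^{u\xi^2/2}\le(1-u/\theta)^{-1/2}$ for $0\le u<\theta$. Put $u_0=1+K_1^{-2}$, so that $-u_0\alpha\le(1-K_1^{-4})\theta$. The inequality $e^z\le1+z+z^2e^{\max(z,0)}$ then yields $\log\mu e^{-u_0(W_3-\mu W_3)}\le C_1\alpha^2$. Hölder's inequality, with exponent $u_0$ on the third factor, completes the proof. □

**Proof of Theorem 3.** Let $\mathcal F_b$ be $\mathcal F$ with block $b$ omitted. Define
$$\Sigma_b=E(\Sigma\mid\mathcal F_b),\qquad\Theta_b=\Sigma_b^{-1},\qquad\Delta_b=\|\Sigma_b-\Sigma\|_F,\qquad\eta=\sqrt{s/k}.$$
Then $E\Delta_b^2=v$. Given $(\Sigma,\mathcal F_b)$, the rows of $Z^b$ are still independent $N(0,\Sigma)$ vectors.

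For a vector $u$, let $e^u$ be the diagonal matrix with entries $e^{u_j}$. The symbol $O_1(z)$ denotes a vector of $\ell_1$ norm at most $Cz$. The Cauchy–Schwarz inequality, applied in each column, gives
$$|(P\circ P')x|_1\le\|P\|\,\|P'\|\,|x|_1,\qquad|(P\circ P')x|_1\le\|P\|_F\,\|P'\|\,|x| .\tag{5}$$

*Step 1: Rescaling each estimate.* Ranks say nothing about scales, so we first remove the component of $\Theta_b-\Theta$ that acts on them. Let $H=I+\Theta\circ\Sigma$. Then $H\succeq I$, and the rows of $\Theta\circ\Sigma$ sum to one. Let $u_b$ be the vector $y_b=-H^{-1}\operatorname{diag}\{(\Theta_b-\Theta)\Sigma\}$ with its entries clipped to $[-1,1]$. We have $|u_b|\le|y_b|\le C\Delta_b$ and $|u_b-y_b|_1\le|y_b|^2$. By (5),
$$Hu_b=-\operatorname{diag}\{(\Theta_b-\Theta)\Sigma\}+O_1(\Delta_b^2).\tag{6}$$

Set $\Omega_b^*=e^{u_b}\Theta_be^{u_b}$ and $f_b=\operatorname{diag}\{(\Omega_b^*-\Theta)\Sigma\}$. Then $\|\Omega_b^*-\Theta\|_F\le C\Delta_b$. In the identity $1+f_{bj}=\sum_le^{u_{bj}+u_{bl}}(\Theta_b\circ\Sigma)_{jl}$, expand the exponential to first order. The error in each exponential is at most $C(u_{bj}^2+u_{bl}^2)$, so (5) and (6) give
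$$f_b=\operatorname{diag}\{(\Theta_b-\Theta)\Sigma\}+Hu_b+O_1(\Delta_b|u_b|+|u_b|^2)=O_1(\Delta_b^2).$$
Hence the set $J_b=\{j:|f_{bj}|>\eta\}$ satisfies
$$|J_b|\le C\Delta_b^2/\eta,\qquad\sum_{j\notin J_b}f_{bj}^2\le C\eta\Delta_b^2 .\tag{7}$$
All objects in this step are functions of $(\Sigma,\mathcal F_b)$.

*Step 2: Describing the relative scales.* The statistic $A$ is invariant only under a rescaling common to all blocks, so we need the differences $x_b=u_b-u_1$. Let $H_1=I+\Theta_1\circ\Sigma_1\succeq I$. By (5), $(H_1-H)x_b=O_1(\Delta_1|x_b|)$. Also $|\operatorname{diag}\{(\Theta_b-\Theta_1)(\Sigma-\Sigma_1)\}|_1\le\|\Theta_b-\Theta_1\|_F\Delta_1$. Therefore (6) gives
$$H_1x_b=-\operatorname{diag}\{(\Theta_b-\Theta_1)\Sigma_1\}+w_b,\qquad w_b=O_1(\Delta_b^2+\Delta_1^2).$$
The matrix $H_1$ and the first term on the right are functions of $\mathcal F$.

Let $q_b\in\mathbb Z^p$ be $w_b/\eta$ with its entries rounded toward zero. Then $|q_b|_1\le|w_b|_1/\eta$ and $|w_b-\eta q_b|^2\le\eta|w_b|_1$. Solve the last display for $x_b$ with $\eta q_b$ in place of $w_b$, and clip the entries to $[-2,2]$. The result $\hat x_b$ satisfies
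$$E|\hat x_b-x_b|^2\le C\eta v,\qquad|\hat x_b-x_b|^2\le16p .\tag{8}$$

Let $\hat u_j$ be a multiple of $1/k$ nearest to $u_{1j}$. Let $U_b$ consist of $q_b$, $J_b$ and $(\hat u_j)_{j\in J_b}$. This is a function of $(\Sigma,\mathcal F)$. It can be written as a word of length $|q_b|_1+|J_b|$, whose letters have the form $(j,\pm)$ or $(j,\hat u_j)$. There are $p(2k+3)\le e^s$ letters. The weights $(1-e^{-s})e^{-2s\cdot\mathrm{length}}$ thus sum to at most one over all words. It follows that the Shannon entropy obeys
$$\operatorname{Ent}(U_b)\le Csv/\eta+2e^{-s}.\tag{9}$$

*Step 3: A reference law.* We define a law for $Z^be^{u_1}$ that depends only on $(\mathcal F,U_b)$. The columns $j\in J_b$ are independent $N(0,e^{2\hat u_j}I_k)$ vectors, each conditioned on its observed ranks. The remaining columns follow the Gaussian model with row precision $e^{\hat x_b}\Theta_be^{\hat x_b}$, conditioned on the columns in $J_b$ and on the observed ranks.

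Let $\nu_b$ be the image of this law under right multiplication by $e^{-u_1}$. Its row precision for the remaining columns is
$$\Omega_b=e^{u_b+\hat x_b-x_b}\,\Theta_b\,e^{u_b+\hat x_b-x_b},$$
whose eigenvalues lie in $[e^{-6}/K,e^6K]$.

Given $(\Sigma,\mathcal F)$, the blocks are independent, and $Z^b$ has the Gaussian law $Q_b$ conditioned on its own ranks. The statistic $A$ is a function of $(Z^be^{u_1})_{b\le B}$. Condition on $U_1,\dots,U_B$, and bound the remaining mutual information by the mean divergence from the product of the reference laws. This gives
$$I(\Sigma;A\mid\mathcal F)\le\sum_{b\le B}\big\{\operatorname{Ent}(U_b)+E\,\mathrm{KL}(Q_b\|\nu_b)\big\}.\tag{10}$$

Fix $b$ and write $Z=Z^b$. Let $\mu_j$ be the law of $Z_j$ given $\Sigma$, its own ranks and the other columns. By the chain rule, $\mathrm{KL}(Q_b\|\nu_b)$ is a marginal term for $J_b$ plus a conditional term for its complement.

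*Step 4: Columns in $J_b$.* Let $\gamma_j$ be $N(0,I_k)$ conditioned on the ranks of $Z_j$, and draw $Y\sim\gamma_j$ using fresh randomness. Write $\mu_j\propto e^{-W}\gamma_j$. The quadratic $W$ has Hessian $(\Theta_{jj}-1)I$, and $\nabla W(Z_j)=(Z\Theta)_j-Z_j$. Given $\Sigma$, this gradient is a centered Gaussian vector uncorrelated with $Z_j$. It is therefore independent of $(Z_j,Y)$. Given $(\Sigma,\mathcal F_b)$, (4) now yields
$$E\{\mathrm{KL}(\mu_j\|\gamma_j)+\mathrm{KL}(\gamma_j\|\mu_j)\}=E\{W(Y)-W(Z_j)\}=\tfrac12(\Theta_{jj}-1)E|Y-Z_j|^2\le C\log k .$$

By the chain rule and convexity, the divergence of the $J_b$-marginal of $Q_b$ from $\bigotimes_{j\in J_b}\gamma_j$ is at most $\sum_{j\in J_b}\int\mathrm{KL}(\mu_j\|\gamma_j)\,dQ_b$. Under $\nu_b$, column $j$ has law $\gamma_j$ rescaled by $e^{\hat u_j-u_{1j}}$. Since $|\hat u_j-u_{1j}|\le1/k$, the rescaling changes the log density by at most $1+C|Z_j|^2/k$. The set $J_b$ is fixed given $(\Sigma,\mathcal F_b)$. By (7), the marginal term has expectation at most $Cv\log k/\eta$.

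*Step 5: The other columns.* Apply Lemma 1 conditionally on the columns in $J_b$. Then apply Lemma 2 to each $j\notin J_b$, with the rows arranged in increasing order of $Z_j$ and with $x=Z_j$. Here $\alpha=(\Omega_b-\Theta)_{jj}$ and $\nabla W(x)=\{Z(\Omega_b-\Theta)\}_j=g_j+h_j$, where
$$g_j=\{Z(\Omega_b^*-\Theta)\}_j-f_{bj}Z_j,\qquad h_j=f_{bj}Z_j+\{Z(\Omega_b-\Omega_b^*)\}_j .$$
Let $\Gamma_j$ and $d_j$ be the corresponding quantities in Lemma 2, and put
$$\omega=1+\max_j\max\big\{|Z_j|^2,\ |(Ze^{u_b}\Theta_b)_j|^2,\ d_j^2\big\}.$$
Changing the two diagonal factors of $\Omega_b^*$ one at a time shows that $\|Z(\Omega_b-\Omega_b^*)\|_F^2\le C\omega|\hat x_b-x_b|^2$. Also $|(\Omega_b-\Omega_b^*)_{jj}|\le C|\hat x_{bj}-x_{bj}|$. The expected conditional term is thus at most $C$ times the expectation of
$$\sum_j\Gamma_j^2(1+|Z_j|_\infty+d_j)^2+\sum_{j\notin J_b}f_{bj}^2|Z_j|^2+\sum_j(\Omega_b^*-\Theta)_{jj}^2(1+d_j^2)+\omega|\hat x_b-x_b|^2 .\tag{11}$$

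Condition on $(\Sigma,\mathcal F_b)$. By the definition of $f_b$, the vector $g_j$ is independent of $Z_j$. Its entries are independent $N(0,\sigma_j^2)$, with $\sum_j\sigma_j^2\le C\Delta_b^2$. So $\Gamma_j$ is the largest of at most $k^2$ absolute values of centered normal variables, each with variance at most $2\sqrt k\,\sigma_j^2$. Hence $E\Gamma_j^4\le Ck\sigma_j^4\log^2k$.

Next, $d_j=E(|Z_j'-Z_j|\mid Z)$, where $Z_j'$ is redrawn from $\mu_j$. The vector $Z'_j$ is $N(0,I_k)$ and has the same ranks as $Z_j$. Thus (4) gives $Ed_j^4\le C\log^2k$, and the same bound holds for $E|Z_j|_\infty^4$. By the Cauchy–Schwarz inequality and (7), the first three terms of (11) have conditional expectation at most $C(\sqrt k\log^2k+k\eta)\Delta_b^2$.

In the last term of (11), $\hat x_b-x_b$ may depend on the ranks of $Z$. Each of the $3p$ variables $\zeta$ in the definition of $\omega$ satisfies $Ee^{c\zeta}\le e^k$; for $d_j^2$ this follows from Jensen's inequality. Hence $E(\omega-Ck)_+\le Cpe^{-k}$. Both parts of (8) now give
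$$E\,\omega|\hat x_b-x_b|^2\le Ck\eta v+Cp^2e^{-k}\le Ck\eta v+Ce^{-s}.$$

Together with (9), these estimates bound each summand of (10) by $C(s/\eta+\sqrt k\log^2k+k\eta)v+Ce^{-s}$. Since $\eta=\sqrt{s/k}$ and $s\ge\log^4k$, the theorem follows. □

## Appendix C. From Information to Risk

For two independent observations $X,X'$, the vector $S=\operatorname{sign}(X-X')$ is a function of the ranks. It is distributed as the sign of an $N(0,\Sigma)$ vector. Thus $ESS^{\mathsf T}=\tau_\Sigma:=(2/\pi)\arcsin\Sigma$, taken entrywise. Let $\hat\tau$ be the average of $SS^{\mathsf T}$ over $m$ disjoint pairs, and let $r^{\rm pair}(m)$ be the Bayes risk given $\hat\tau$.

Off-diagonal entries of matrices in $\mathcal C$ are at most $1-1/K$ in absolute value. So $\Sigma\mapsto\tau_\Sigma$ is bi-Lipschitz in each entry. Entrywise multiplication by a correlation matrix does not increase the operator norm, so the power series of the arcsine gives $\|\tau_\Sigma\|\le K$.

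The next lemma is a Hanson–Wright inequality for signs. Its proof starts from the decomposition that Barber and Kolar (2018) used to show that $S$ is sub-Gaussian.

**Lemma 3.** *If $\Sigma\in\mathcal C$ and $G$ is symmetric with $\|G\|\le cm$, then $E\exp\langle G,\hat\tau-\tau_\Sigma\rangle\le\exp(C\|G\|_F^2/m)$.*

*Proof.* By independence we may take $m=1$. Since $S_j^2=1$, we may assume that $G$ has zero diagonal. Write $S=\operatorname{sign}(Y+K^{-1/2}g')$, where $Y=(\Sigma-I/K)^{1/2}g$ and $g,g'$ are independent standard normal vectors. The vector $h=E(S\mid g)$ has entries $2\Phi(\sqrt KY_j)-1$, so it is a centered $C$-Lipschitz function of $g$. Given $g$, the entries of $\xi=S-h$ are independent, centered and bounded.

Consequently, both $\zeta=h$ and $\zeta=\xi$ satisfy $Ee^{\langle u,\zeta\rangle}\le e^{C|u|^2}$ for all $u$. With an independent standard normal vector $g''$, any fixed $C_1$, and $\|G\|$ small enough,
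$$Ee^{C_1|G\zeta|^2}=Ee^{\sqrt{2C_1}\langle Gg'',\zeta\rangle}\le Ee^{C|Gg''|^2}\le e^{C\|G\|_F^2}.\tag{12}$$

Now apply Hölder's inequality to the three terms of
$$S^{\mathsf T}GS-ES^{\mathsf T}GS=\xi^{\mathsf T}G\xi+2h^{\mathsf T}G\xi+(h^{\mathsf T}Gh-Eh^{\mathsf T}Gh).$$
For the first term, decoupling given $g$ (Vershynin 2018, Theorem 6.1.1) bounds its exponential moments by those of $4\xi^{\mathsf T}G\xi'$, with $\xi'$ a conditionally independent copy. Hoeffding's lemma then reduces the first two terms to (12). For the third, use the inequality $Ee^{f(g)-Ef(g)}\le Ee^{\pi^2|\nabla f(g)|^2/8}$ of Maurey and Pisier (Pisier 1986). Since $|\nabla_g(h^{\mathsf T}Gh)|\le C|Gh|$, this term also reduces to (12). □

Let $\nu$ be a fixed law on $\mathcal C$, and let $G_a$ be fixed symmetric matrices with $\|G_a\|\le C$. Lemma 3 and the Donsker–Varadhan inequality show that, for $0<\epsilon\le c$ and any law $\rho$ depending on $\hat\tau$,
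$$E\,\rho\langle G_a,\hat\tau-\tau_\Sigma\rangle\le C\epsilon\,E\,\rho\|G_a\|_F^2+\frac{E\,\mathrm{KL}(\rho\|\nu)}{\epsilon m}.\tag{13}$$
We use (13) in the PAC-Bayesian manner of Zhang (2006) and Catoni (2007).

**Lemma 4.** *Let $\mathcal F$ be observed data, and let $A$ be a $\mathcal C$-valued statistic that need not be observed. Suppose that $\hat\tau$ is independent of $(\mathcal F,A)$ given $\Sigma$. Put $\Sigma_0=E(\Sigma\mid\mathcal F)$. For $0<\epsilon\le c$, the Bayes risk given $(\mathcal F,\hat\tau)$ is at most*
$$(1+C\epsilon)\,EL(\Sigma,A)+\frac{C\,I(\Sigma;A\mid\mathcal F)}{\epsilon m}+\frac C\epsilon\sum_{j,l}E(\Sigma-\Sigma_0)_{jl}^4 .$$

*Proof.* Let $\Xi_{jl}=(\pi/2)\{1-(\Sigma_0)_{jl}^2\}^{1/2}$ and $Y=\Sigma_0+\Xi\circ(\hat\tau-\tau_{\Sigma_0})$. Taylor expansion of the sine gives $Y-\Sigma=\zeta+\beta$, where
$$\zeta=\Xi\circ(\hat\tau-\tau_\Sigma),\qquad|\beta_{jl}|\le C(\Sigma-\Sigma_0)_{jl}^2,$$
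and $\beta$ is a function of $(\Sigma,\mathcal F)$. The absolute values of the Taylor coefficients of $(1-x^2)^{1/2}$ sum to $2$. Hence $\|\Xi\circ G\|\le\pi\|G\|$ for every $G$.

Let $\nu$ be the law of $A$ given $\mathcal F$, and let $Q$ be its law given $(\Sigma,\mathcal F)$. Define the observable criterion $\widehat L(a)=-\varphi(a)-\langle\nabla\varphi(a),Y-a\rangle$. With $G_a$ as in (2), it equals $L(\Sigma,a)-\langle G_a,\zeta+\beta\rangle$ up to a term free of $a$.

Draw the estimate from $\rho\propto e^{-\epsilon m\widehat L}\nu$. This law minimizes $\rho\widehat L+\mathrm{KL}(\rho\|\nu)/(\epsilon m)$. Comparison with $Q$ gives
$$\rho L+\frac{\mathrm{KL}(\rho\|\nu)}{\epsilon m}\le QL+\frac{\mathrm{KL}(Q\|\nu)}{\epsilon m}+(\rho-Q)\langle G_a,\zeta+\beta\rangle,$$
where $L=L(\Sigma,\cdot)$. Take expectations given $(\Sigma,\mathcal F)$. The term $Q\langle G_a,\zeta\rangle$ has mean zero. Bound $\rho\langle G_a,\zeta\rangle$ by (13), applied to $\Xi\circ G_a$. Finally, (2) gives $|\langle G_a,\beta\rangle|\le\epsilon L+C\|\beta\|_F^2/\epsilon$. We arrive at
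$$(1-C\epsilon)E\rho L\le(1+\epsilon)QL+\frac{\mathrm{KL}(Q\|\nu)}{\epsilon m}+\frac C\epsilon\|\beta\|_F^2 .$$
Average over $(\Sigma,\mathcal F)$, using $E\,\mathrm{KL}(Q\|\nu)=I(\Sigma;A\mid\mathcal F)$. □

Theorem 1 also needs a starting estimator that is accurate up to a constant factor. This auxiliary bound is in the spirit of Birgé (1983).

**Lemma 5.** *If $\mathcal S$ is shrinkable and $m\ge n/10$, then $r^{\rm pair}(m)\le CM^\circ(n)$ for every prior on $\mathcal S$.*

*Proof.* Let $t$ be a small constant, chosen below. Imagine a sample of size $n$ from $N(0,\psi_t(\Sigma))$. By (2) and (3), some estimator $A'$ based on it has $E\|A'-\psi_t(\Sigma)\|_F^2\le CM^\circ(n)$. Let $A$ be the point in the support of the prior whose image under $\psi_t$ is nearest to $A'$. Then $E\|A-\Sigma\|_F^2\le CM^\circ(n)/t^2$. Let $Q_\Sigma$ be the law of $A$ given $\Sigma$, and put $d(a,a')=\|\tau_a-\tau_{a'}\|_F$.

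Let $\delta=1/(2K^2)$. Consider two centered Gaussian densities $f,f'$ with covariances in $\mathcal C$ and precisions $P,P'$. The matrix $(1+\delta)P'-\delta P$ is at least $I/(2K)$, and
$$2\log\int(f'/f)^\delta f'=(1+\delta)\log\det P'-\delta\log\det P-\log\det\{(1+\delta)P'-\delta P\}\le C\|P-P'\|_F^2 .$$
By independence and data processing, $\log Q_{\Sigma'}(dQ_{\Sigma'}/dQ_\Sigma)^\delta\le Cnt^2d(\Sigma,\Sigma')^2$. The Donsker–Varadhan inequality then gives, for every $\rho$,
$$\mathrm{KL}(\rho\|Q_\Sigma)\le C\,\mathrm{KL}(\rho\|Q_{\Sigma'})+Cnt^2d(\Sigma,\Sigma')^2 .\tag{14}$$

Choose a law $\rho$ and a support point $\Sigma'$ to minimize the observable quantity
$$\rho\big\{\|\tau_a-\hat\tau\|_F^2+d(a,\Sigma')^2\big\}+\frac{C_1}m\mathrm{KL}(\rho\|Q_{\Sigma'}).$$
Compare the minimum with the value at $(Q_\Sigma,\Sigma)$ and take expectations given $\Sigma$:
$$E\rho\{d(a,\Sigma)^2+d(a,\Sigma')^2\}+\frac{C_1}mE\,\mathrm{KL}(\rho\|Q_{\Sigma'})\le2Q_\Sigma\,d(a,\Sigma)^2+2E\rho\langle\tau_a-\tau_\Sigma,\hat\tau-\tau_\Sigma\rangle .$$
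By (13), the last term is at most $\frac12E\rho\,d(a,\Sigma)^2+(C/m)E\,\mathrm{KL}(\rho\|Q_\Sigma)$. Apply (14), and take $C_1$ large enough to absorb its first term. Since $\frac12d(a,\Sigma)^2+d(a,\Sigma')^2\ge\frac13d(\Sigma,\Sigma')^2$, we get
$$(\tfrac13-Ct^2)\,E\,d(\Sigma,\Sigma')^2\le2Q_\Sigma\,d(a,\Sigma)^2 .$$
Fix $t$ with $Ct^2\le1/6$, average over the prior, and use (2). □

## Appendix D. Proofs of Theorems 1 and 2 and Corollary 1

**Lemma 6.** *Let $0<\epsilon<1$, $s\ge\log p+\log^4n$, and let $\ell\ge1$ be an integer. There is $C_0=C_0(K)$ such that, if $n\ge C_0\epsilon^{-7}\ell^3s$ and $N\ge(1+\epsilon)n$, then for every prior on $\mathcal C$,*
$$r(N)\le(1+\epsilon)\,r^\circ(n)+\epsilon^\ell\,r^{\rm pair}(\lceil n/4\rceil)+e^{-s}.$$

*Proof.* Put $k=2\lfloor\epsilon n/(4\ell)\rfloor$ and $B=\lceil n/k\rceil$. For large $C_0$ we have $\max(8,6s)\le k\le n/2$, and
$$B\sqrt{s/k}\le16\{\ell^3s/(\epsilon^3n)\}^{1/2}\le16\,\epsilon^2/\sqrt{C_0}.$$
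Let $r_t$ be the Bayes risk given the within-block ranks of $t$ blocks of size $k$. It is nonincreasing in $t$.

For $t\ge B$, let $\mathcal F$ be these ranks. Let $A$ be the estimator that attains $r^\circ(n)$ from the first $n$ latent observations. Theorem 3, with $3s$ in place of $s$, gives
$$I(\Sigma;A\mid\mathcal F)\le CB\big(\sqrt{ks}\,r_{t-1}+e^{-3s}\big).$$

The data $\mathcal F$ determine the signs of at least $n/2$ disjoint pairs. By Hoeffding's inequality, they yield estimates $\hat\sigma_{jl}$ with $E\exp\{cn(\hat\sigma_{jl}-\Sigma_{jl})^2\}\le2$. By Jensen's inequality the same holds with $\Sigma_0=E(\Sigma\mid\mathcal F)$ in place of $\Sigma$. Splitting according to whether $|(\Sigma-\Sigma_0)_{jl}|\le\epsilon'$, we find that for every $\epsilon'>0$,
$$\sum_{j,l}E(\Sigma-\Sigma_0)_{jl}^4\le C\epsilon'^2r_t+Cp^2e^{-cn\epsilon'^2}.$$

Apply Lemma 4 with parameter $\epsilon'$, computing $\hat\tau$ from the $k/2$ pairs of block $t+1$:
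$$r_{t+1}\le(1+C\epsilon')r^\circ(n)+C\Big(\frac{B\sqrt{s/k}}{\epsilon'}+\epsilon'\Big)r_{t-1}+\frac C{\epsilon'}\Big(\frac Bke^{-3s}+p^2e^{-cn\epsilon'^2}\Big).$$
Take $\epsilon'$ to be a small constant times $\epsilon$, and then take $C_0$ large. This gives
$$r_{t+1}\le(1+\epsilon/4)\,r^\circ(n)+(\epsilon/4)\,r_{t-1}+e^{-s}/2 .$$
Iterating over $t=B,B+2,\dots,B+2\ell-2$ yields $r_{B+2\ell-1}\le(1+\epsilon)r^\circ(n)+\epsilon^\ell r_{B-1}+e^{-s}$.

The $B+2\ell-1$ blocks contain at most $n+2\ell k\le N$ observations, and their ranks are determined by the ranks of the whole sample. The first $B-1$ blocks contain at least $n/4$ disjoint pairs. The lemma follows. □

**Proof of Theorem 2.** By (2), $r^{\rm pair}\le Cp$. Apply Lemma 6 with $\epsilon/3$ in place of $\epsilon$, with $2s$ in place of $s$, and with $\ell=\lceil4s\rceil$. The two remainder terms sum to at most $Cpe^{-4s}+e^{-2s}$. This is at most $e^{-s}$, because the hypothesis forces $n$, and hence $s$, to be large. By (3),
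$$r(N)\le\int\{(1+\epsilon)R^\circ(\widehat\Sigma,\Sigma)+e^{-s}\}\,d\pi$$
for every prior. The minimax principle of Appendix A gives the estimator. □

**Proof of Theorem 1.** Take $s=\log p+\log^4n$. Lemma 6 with $\ell=1$, Lemma 5 and (3) show that, for every prior on $\mathcal S$,
$$r(N)\le(1+C\epsilon)M^\circ(n)+e^{-s}.$$

It remains to remove $e^{-s}$. Let $\Delta$ be the Frobenius diameter of $\mathcal S$, which we may assume is positive. The divergence between Gaussian samples of size $n$ under $\Sigma$ and $\Sigma'$ is at most $Cn\|\Sigma-\Sigma'\|_F^2$. Take two points of $\mathcal S$ at distance at least $\Delta/2$, and apply $\psi_t$ with $t=\min\{1,c/(\Delta\sqrt n)\}$. Le Cam's two-point bound gives
$$M^\circ(n)\ge c\min(\Delta^2,1/n).$$

If $\Delta\sqrt n\ge\epsilon$, then $e^{-s}\le C\epsilon M^\circ(n)$, because $\epsilon\ge n^{-1/7}$ and $s\ge\log^4n$.

If $\Delta\sqrt n<\epsilon$, ignore the data, and apply the Gaussian Bayes estimator to a sample simulated from a fixed point of $\mathcal S$. Its values lie in the convex hull of $\mathcal S$, so its loss is at most $C\Delta^2$. By Pinsker's inequality, the substitution adds at most $C\Delta^3\sqrt n\le C\epsilon M^\circ(n)$ to its risk.

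In both cases $r(N)\le(1+C\epsilon)M^\circ(n)$. Replace $\epsilon$ by $\epsilon/C$ and apply the minimax principle. □

**Proof of Corollary 1.** The first claim is Theorem 1 with $\epsilon\to0$ slowly. For the second, put $g=\log M^\circ$, which is nonincreasing. Lemma 5 and the minimax principle give $M^\circ(\lfloor n/2\rfloor)\le M(\lfloor n/2\rfloor)\le CM^\circ(2n)$. With $h=\lceil2\epsilon n\rceil$, it follows that
$$\sum_{n'=n}^{2n}\{g(n'-h)-g(n')\}\le Ch .$$
Hence all but $C\sqrt\epsilon\,n$ of the summands are at most $\sqrt\epsilon$. For the corresponding $n'$, Theorem 1 gives $M(n')\le(1+\epsilon)M^\circ(n'-h)\le(1+\epsilon)e^{\sqrt\epsilon}M^\circ(n')$. □

## Appendix E. Proof of Theorem 4

Take $n$ large enough that $N\ge n$. Put $q=N^{10}$ and $\sigma=N^{-3}$, so that $\sigma/n\ge N^{-4}$. For a map $\chi:\{1,\dots,q\}\to\{1,\dots,q\}$, define $2q$ latent variables by
$$U_1,\dots,U_q,\qquad V_j=\sigma U_{\chi(j)}+(1-\sigma^2)^{1/2}\xi_j\quad(j\le q),$$
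where all $U_l$ and $\xi_j$ are independent standard normal variables. The parameter set consists of the correlation matrices for which $\chi$ takes no value more than $N$ times. By Gershgorin's theorem they lie in $\mathcal C_2$. Below, $U_l$ and $V_j$ also denote the columns of sampled values.

An action is a list of unit vectors $x_1,\dots,x_q,y_1,\dots,y_q\in\mathbb R^n$. With $\bar x$ the mean of the $x_l$, define
$$\Psi=\frac1q\sum_j\langle y_j,\,x_{\chi(j)}-\bar x\rangle .$$
The action is an error if $\Psi<\sigma(1-2/n)$.

*Gaussian data.* From $n$ observations, take $x_l=U_l/|U_l|$ and $y_j=V_j/|V_j|$. Let $g\sim N(0,I_n)$. In the Hermite expansion of $E\langle y_j,x_{\chi(j)}\rangle$, every term is nonnegative. The linear term is $\sigma(E|g|)^2/n\ge\sigma(1-1/n)$, since $\operatorname{var}|g|\le1$.

The inner products $\langle y_j,x_{\chi(j)}\rangle$ with different values of $\chi(j)$ are independent, so their average has variance at most $N/q$. Also $E|\bar x|^2=1/q$. Since $(N/q)^{1/2}=o(\sigma/n)$, part 1 follows from Chebyshev's inequality.

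*Ranks.* Draw $\chi$ uniformly from all maps. It falls outside the parameter set with probability at most $q/(N+1)!\to0$. Give the statistician the latent columns $U_l\in\mathbb R^N$ and the ranks $R_j$ of each $V_j$; these determine all the ranks.

Let $\lambda_{jl}$ be $N!$ times the probability of the observed $R_j$, given $U_l$ and $\chi(j)=l$. Put $\bar\lambda_j=q^{-1}\sum_l\lambda_{jl}$. Under the posterior, the $\chi(j)$ are independent, with probabilities $\lambda_{jl}/(q\bar\lambda_j)$. The posterior variance of $\Psi$ is therefore at most $4/q$.

Let $E_0$ refer to the law under which $R_j$ is uniform and independent of $U=(U_1,\dots,U_q)$. The true law of $(R_j,U)$ has density $\bar\lambda_j$ with respect to it. Let $z_j\in\mathbb R^N$ be the expected normal order statistics, arranged according to $R_j$. The variable $\lambda_{jl}$ is the conditional expectation of a bivariate normal likelihood ratio given $(R_j,U_l)$. Mehler's formula gives
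$$\lambda_{jl}=1+\sigma\langle z_j,U_l\rangle+e_{jl},\qquad E_0e_{jl}^2\le(1-\sigma^2)^{-N}-1-N\sigma^2\le CN^2\sigma^4 .$$
Given $R_j$, the $\lambda_{jl}$ are independent with mean one under $E_0$, so $E_0(\bar\lambda_j-1)^2\le C/q$. By the Cauchy–Schwarz inequality, both $E|e_{jl}|$ and $E|\bar\lambda_j-1|$ are $O(N^{-5})$ under the true law.

The posterior mean $w_j$ of $x_{\chi(j)}-\bar x$ satisfies $|w_j|\le2$ and $\bar\lambda_jw_j=q^{-1}\sum_l(\lambda_{jl}-1)(x_l-\bar x)$. Let $\widehat V$ be the matrix with columns $z_j$. Since $\sum_j|y_j|^2=q$ and $\sum_l|x_l-\bar x|^2\le q$, every action satisfies
$$E(\Psi\mid\text{data})\le\frac{\sigma\|\widehat V\|\,\|U\|}q+\frac2{q^2}\sum_{j,l}|e_{jl}|+\frac2q\sum_j|\bar\lambda_j-1| .$$
The last two terms are $o_P(\sigma/n)$.

Each $z_j$ is a uniform permutation of a centered vector with squared norm $N-\kappa_N$. Hence $\|Ez_jz_j^{\mathsf T}\|=(N-\kappa_N)/(N-1)$. Given $\chi$, the vectors $z_j$ and $z_{j'}$ are independent unless $\chi(j)=\chi(j')$, which has probability $1/q$ for $j\ne j'$. Second moments in the Frobenius norm now give
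$$\frac{\|\widehat V\|^2}q\le\frac{N-\kappa_N}{N-1}+O_P(N^{-4}),\qquad\frac{\|U\|^2}q\le1+O_P(N^{-4}).$$
Uniformly over actions, therefore,
$$E(\Psi\mid\text{data})\le\sigma\Big(1-\frac{\kappa_N-1}{2N}\Big)+o_P(\sigma/n).$$
Because $\kappa_N\asymp\log\log N$, a small enough $c$ makes $(\kappa_N-1)/(2N)\ge3/n$ for large $n$. The posterior standard deviation of $\Psi$ is $o(\sigma/n)$. The Bayes error probability thus tends to one, which proves part 2. □

## References

Ascolani, F., Lavenant, H., and Zanella, G. (2024), "Entropy Contraction of the Gibbs Sampler Under Log-Concavity," arXiv:2410.00858.

Barber, R. F., and Kolar, M. (2018), "ROCKET: Robust Confidence Intervals via Kendall's Tau for Transelliptical Graphical Models," *The Annals of Statistics*, 46, 3422–3450.

Birgé, L. (1983), "Approximation dans les Espaces Métriques et Théorie de l'Estimation," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65, 181–237.

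Bobkov, S., and Ledoux, M. (2019), "One-Dimensional Empirical Measures, Order Statistics, and Kantorovich Transport Distances," *Memoirs of the American Mathematical Society*, 261, no. 1259.

Catoni, O. (2007), *PAC-Bayesian Supervised Classification*, Beachwood, OH: Institute of Mathematical Statistics.

Hoff, P. D. (2007), "Extending the Rank Likelihood for Semiparametric Copula Estimation," *The Annals of Applied Statistics*, 1, 265–283.

Hoff, P. D., Niu, X., and Wellner, J. A. (2014), "Information Bounds for Gaussian Copulas," *Bernoulli*, 20, 604–622.

Karamikabir, H., and Arashi, M. (2026), "Marginal-Free Nonlinear Shrinkage of Normal-Scores Correlation Matrices in High-Dimensional Nonparanormal Models," arXiv:2607.19825.

Klaassen, C. A. J., and Wellner, J. A. (1997), "Efficient Estimation in the Bivariate Normal Copula Model: Normal Margins Are Least Favourable," *Bernoulli*, 3, 55–77.

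Ledoux, M. (2001), *The Concentration of Measure Phenomenon*, Providence, RI: American Mathematical Society.

Liu, H., Han, F., Yuan, M., Lafferty, J., and Wasserman, L. (2012), "High-Dimensional Semiparametric Gaussian Copula Graphical Models," *The Annals of Statistics*, 40, 2293–2326.

Mai, Q., He, D., and Zou, H. (2022), "Coordinatewise Gaussianization: Theories and Applications," *Journal of the American Statistical Association*, doi:10.1080/01621459.2022.2044825.

Mitra, R., and Zhang, C.-H. (2014), "Multivariate Analysis of Nonparametric Estimates of Large Correlation Matrices," arXiv:1403.6195.

Pisier, G. (1986), "Probabilistic Methods in the Geometry of Banach Spaces," in *Probability and Analysis*, Lecture Notes in Mathematics 1206, Berlin: Springer, pp. 167–241.

Segers, J., van den Akker, R., and Werker, B. J. M. (2014), "Semiparametric Gaussian Copula Models: Geometry and Efficient Rank-Based Estimation," *The Annals of Statistics*, 42, 1911–1940.

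Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Witsenhausen, H. S. (1975), "On Sequences of Pairs of Dependent Random Variables," *SIAM Journal on Applied Mathematics*, 28, 100–113.

Xue, L., and Zou, H. (2012), "Regularized Rank-Based Estimation of High-Dimensional Nonparanormal Graphical Models," *The Annals of Statistics*, 40, 2541–2571.

Zhang, T. (2006), "Information-Theoretic Upper and Lower Bounds for Statistical Estimation," *IEEE Transactions on Information Theory*, 52, 1307–1321.

Zhao, T. (2026), "Restricted Eigenvalues and Max-Norm Bounds for Normal-Score Correlation Matrices," arXiv:2612.30003.
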